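# Symmetric Private Information Retrieval with User-Side Common Randomness and Keys of Limited Reach

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Wang and Ulukus for symmetric private information retrieval (SPIR), the user holds a hidden random subset of a key pool, and each of $N$ databases holds the whole pool. We ask what the user's subset is worth when the databases also hold only parts of the pool, so that each key reaches at most $t$ of them. We study single-round retrieval of one of $K$ messages from replicated, non-colluding databases, with no limit on the amount of user-side randomness. Writing the capacity as $1-\frac1{t+\gamma}$, we prove that $\gamma\le\frac1{K-1}$, with equality if and only if $N\ge(t-1)(K-1)+1$. We find $\gamma$, and the least amount of key that must stay hidden from the user, in a larger range that includes all $K\le3$ and all $t\le N-(K-1)(K-3)$. For all parameters, $\gamma=\frac{N-t}{(N-1)(K-1)}+O(K^{-2}\log K)$. For $K\ge3$ and $1<t<N$, using only $t$ databases is strictly suboptimal, although it is optimal without user-side randomness. Our download bounds hold for nonlinear schemes and arbitrary independent sources of correlation. They show that the classical SPIR capacity $1-\frac1N$ can be exceeded only if a single source reaches the user and all $N$ databases.

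## I. Introduction

In private information retrieval (PIR), a user obtains one of $K$ messages from $N$ replicated databases and hides its choice from each of them [1]. Symmetric PIR also hides the other messages from the user, and requires the databases to share randomness [2]. Sun and Jafar found the optimal normalized download costs, $1+\frac1N+\dots+\frac1{N^{K-1}}$ for PIR [3] and $\frac N{N-1}$ for SPIR [4]. Wang and Ulukus removed the difference by giving the user a random subset of the databases' key pool, with the databases not knowing which subset [5].

In that model the user receives a part of the pool, but every database receives all of it. Suppose instead that each key reaches at most $t$ databases. The obvious approach is to run the scheme of [5] inside groups of $t$ databases, at cost $1+\frac1t+\dots+\frac1{t^{K-1}}$. This is the optimal cost in the analogous PIR problem where uncoded storage allows $t$ copies of the messages [6].

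We show that it is not optimal here when $K\ge3$ and $1<t<N$. Databases that share no key can still cooperate through a third database. With enough databases the capacity is exactly

$$1-\frac{1}{t+\frac1{K-1}},$$

compared with $1-\frac1t$ without user-side randomness. The user's subset is thus worth $\frac1{K-1}$ of an additional database. For fixed $t<N$ its worth stays of order $1/K$, whereas for $t=N\ge 2$ it is exponentially small in $K$. We also show that it is worth nothing unless it includes randomness of the largest reach present in the system.

Two further works are close to ours. Meel and Ulukus [7] study SPIR in which messages and keys are placed on the edges of a graph, without user-side randomness. Wei, Banawan and Ulukus [8] study PIR with a partially known cache, without keys or database privacy. We borrow from [8] the numbers of sums downloaded at the corner points of our scheme, and our inequality (9) is the counterpart of their converse. Their scheme reuses every undesired sum at all other databases, so masking it as in [5] would need keys of reach $N$. Our main step is a code that spreads this side information over keys of small reach, together with a converse that charges each source for its reach.

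## II. Problem Formulation

Each of $N\ge2$ non-colluding databases stores $K\ge2$ independent messages $W=(W_1,\dots,W_K)$, each uniform on $\mathbb F_q^L$. Entropies are in $q$-ary units. All parties follow the protocol.

Common randomness comes from finite-valued *sources* $Z_1,\dots,Z_E$. The sources, the messages and the user's private randomness $\mathcal F$ are mutually independent. Each party observes a function of each source, and the source *reaches* the party if this function is not constant. Let $T_e$ be the set of databases reached by $Z_e$. We call $|T_e|$ the *reach* of $Z_e$. Private randomness of a database is a source of reach one. Let $X_n$ collect the observations of database $n$, and let $V$ consist of $\mathcal F$ and the user's observations.

To retrieve $W_k$, the user sends database $n$ a query $Q_n^{[k]}$ that is a function of $V$. The answer $A_n^{[k]}$ is a fixed function of $(Q_n^{[k]},X_n,W)$, and its length is determined by the query. Write $A^{[k]}=(A_1^{[k]},\dots,A_N^{[k]})$, and let $W_{\bar k}$ denote the undesired messages. We require, for all $k,k',n$,

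$$\text{[reliability]}\qquad H(W_k\mid V,A^{[k]})=0,\tag{1}$$

$$\text{[user privacy]}\qquad (Q_n^{[k]},X_n)\sim(Q_n^{[k']},X_n),\tag{2}$$

$$\text{[database privacy]}\qquad I(W_{\bar k};V,A^{[k]})=0.\tag{3}$$

Let $D$ be the largest total number of downloaded symbols, and put $d=D/L$.

A *key pool* has one source for each nonempty $T\subseteq[N]$. This source is a *bin* of independent uniform symbols, held by the databases in $T$, together with a uniformly random set of positions of a prescribed size. The user sees these positions and the symbols in them. The databases do not see the positions. The setting of [5] is the single bin $T=[N]$, with (2) averaged over the user's subset.

Let $h_T$ be the number of symbols of bin $T$ that the user lacks, and let $h=\sum_Th_T$. As in [5], $\rho_S$ and $\rho_U$ are the sizes of the pool and of the user's part, divided by $L$. Thus $\rho_S-\rho_U=h/L$. The *mean reach* of the pool is $\frac1h\sum_T|T|h_T$. The pool is *symmetric* if $h_T$ depends only on $|T|$.

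For an integer $1\le t\le N$, the *capacity region* is the closure of the set of pairs $(d,\rho_S-\rho_U)$ that can be met or improved with a pool whose bins have reach at most $t$. The capacity $C$ is the supremum of $1/d$ over this region. We place no separate limit on $\rho_U$.

## III. Main Results

**Theorem 1.** *Let $1\le t\le N$ be an integer with*

$$t\le t^*:=1+\frac{(N-1)(N+K-2)}{N-1+(K-1)(K-2)}.$$

*The capacity region is*

$$d\ge1+\frac1{t-1+\gamma},\qquad \rho_S-\rho_U\ge\frac1{t-1+\gamma},\tag{4}$$

*where*

$$\gamma=\min\left\{\frac1{K-1},\ \frac{N-t+1}{N(K-2)+1}\right\}.\tag{5}$$

*Hence $C=1-\frac1{t+\gamma}$. Arbitrary sources of reach at most $t$ cannot give a smaller $d$.*

**Remark 1.** The hypothesis $t\le t^*$ holds if $K\le3$, if $N\ge(t-1)(K-1)+1$, or if $t\le N-(K-1)(K-3)$. For fixed $K$, the number of values of $t$ left out is therefore bounded independently of $N$.

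Theorem 1 follows from two bounds that hold for all parameters. Put $m=K-1$ and $\sigma_i=\frac1N+\dots+\frac1{N^i}$, with $\sigma_0=0$. For real $t\in[1,N]$, define

$$\gamma^+(t)=\min_{0\le i\le K-2}\frac{1-(t-1)\sigma_i}{K-1-i+\sigma_i}.\tag{6}$$

For $1\le w\le m$, let

$$B_w=\binom mw^{-1}\sum_{v=w+1}^m\binom mv(N-1)^{v-w},\qquad t_w=1+(N-1)\frac{1+B_w}{w+B_w},\qquad \gamma_w=\frac{w}{m(w+B_w)}.$$

By log-concavity of the binomial coefficients, $B_w$ decreases in $w$. It follows that $N=t_1>\dots>t_m=1+\frac{N-1}m$. Let $\gamma^-(t)$ be the piecewise linear function through $(1,\frac1m)$ and the points $(t_w,\gamma_w)$.

**Theorem 2.**

*(a) If every source has reach at most $t$, then $d\ge1+\frac1{t-1+\gamma^+(t)}$.*

*(b) For a pool of mean reach at most $t$, we have $\rho_S-\rho_U\ge\frac1{t-1+\gamma^+(t)}$.*

*(c) Take any symmetric pool of mean reach $t$ in which the user holds a fraction $1-\frac1K$ of each bin. After the bin sizes are multiplied by a suitable common integer, there is a scheme with*

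$$d-1=\rho_S-\rho_U=\frac1{t-1+\gamma^-(t)}.$$

*As also required in [5], this scheme reveals nothing about the keys that the user lacks.*

**Corollary 1.** *For any integer $1\le t\le N$, define $\gamma$ by $C=1-\frac1{t+\gamma}$.*

1. *We have $\gamma\le\frac1{K-1}$, with equality if and only if $N\ge(t-1)(K-1)+1$.*
2. *Uniformly in $N$ and $t$, we have $\gamma=\frac{N-t}{(N-1)(K-1)}+O\!\left(\frac{\log K}{K^2}\right)$.*
3. *If $K\ge3$ and $1<t<N$, then $\frac1C<1+\frac1t+\dots+\frac1{t^{K-1}}$.*

**Remark 2.** We will see that $\gamma^-=\gamma^+$ at every real $t\in[1,N]$ with $t\le t^*$. In this range, the least value of $\rho_S-\rho_U$ for the pools in Theorem 2(c) depends only on the mean reach. An example is $h_T\propto\mu^{|T|}(1-\mu)^{N-|T|}$ with $\mu$ rational, the typical proportions when each database samples each key independently with probability $\mu$. This pool has mean reach $N\mu/(1-(1-\mu)^N)$.

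The databases might also share keys of large reach that the user does not see, while the user's randomness comes from smaller groups. In that case the gain disappears.

**Theorem 3.** *Let $2\le s\le N$. Suppose that every source has reach at most $s$, and that every source reaching the user has reach at most $s-1$. Then $d\ge\frac s{s-1}$.*

**Remark 3.** The scheme of [4] on $s$ databases attains this bound. In particular, without user-side randomness, databases beyond the first $s$ do not help. Taking $s=N$ shows that any improvement on classical SPIR needs one source that reaches all $N+1$ parties. A global database key together with unlimited oblivious transfer correlations between the user and each database is not enough.

**Remark 4.** We do not determine the exact capacity for $K\ge4$ and $t^*<t<N$. This interval corresponds to the caching ratios left open in [8]. For example, at $(N,K,t)=(5,4,4)$ our bounds give $1.3142<1/C<1.3153$, while the scheme of [5] on four databases costs $1.328125$. We also do not minimize $\rho_U$. Our scheme uses $\rho_U=(K-1)(d-1)$.

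## IV. Motivating Example

**Example 1.** Let $N=K=L=3$ and $t=2$, with $q$ odd. Databases 1 and 2 share $S_1,S_2,S_3$. Databases 1 and 3 share $S_1',S_2',S_3'$. The user holds two keys from each bin. To retrieve $W_k$, it announces a random labelling of each bin in which the missing keys are $S_k$ and $S_k'$.

Let $a_i,b_i,c_i$ be the coordinates of the three messages in independent uniformly random bases chosen by the user. Database 1 always returns

$$\begin{aligned}
&a_1+(S_2-S_2')+(S_3+S_3'),\\
&b_1+(S_3-S_3')+(S_1+S_1'),\\
&c_1+(S_1-S_1')+(S_2+S_2').
\end{aligned}$$

The other answers are as follows, where $\Sigma=2(S_1+S_2+S_3)$ and $\Sigma'=2(S_1'+S_2'+S_3')$.

| Desired message | Database 2 | Database 3 |
|---|---|---|
| $W_1$ | $a_2+b_1+c_1+\Sigma$ | $a_3+b_1-c_1+\Sigma'$ |
| $W_2$ | $b_2+c_1+a_1+\Sigma$ | $b_3+c_1-a_1+\Sigma'$ |
| $W_3$ | $c_2+a_1+b_1+\Sigma$ | $c_3+a_1-b_1+\Sigma'$ |

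Each database sees uniform labellings and one uniform nonzero linear form of each message, so (2) holds. For $k=1$, removing the known keys from the first answer leaves $a_1$ and

$$b_1+S_1+S_1',\qquad c_1+S_1-S_1'.$$

These two symbols are uniform and independent of the messages. Their sum cancels the interference at database 2, and their difference cancels it at database 3. The user obtains $a_1,a_2,a_3$ and nothing else. The cases $k=2,3$ follow by cyclic symmetry.

The cost is $d=\frac53$ with $\rho_S-\rho_U=\frac23$, which is optimal by Theorem 1. The scheme of [5] on two databases costs $\frac74$.

## V. Converse Proof

We prove Theorem 2(a), Theorem 2(b) and Theorem 3. Lemma 1 shows that it is costly for single answers to carry information about individual messages. Lemma 2 shows that a small download forces them to do so.

Number the sources so that those reaching the user come first, and denote this first group by $Z'$. For $J\subseteq[K]$, put

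$$f(J)=\sum_{n=1}^NH(A_n^{[k]}\mid V,Z',W_J).$$

This does not depend on $k$. Indeed, the messages and the remaining sources are independent of $(V,Z')$. The conditional entropy at a given value of $(V,Z')$ is therefore a fixed function of $Q_n^{[k]}$ and of what database $n$ observes of $Z'$. By (2), its mean is the same for all $k$. Define

$$x=\min_{i\in[K]}\big(f(\emptyset)-f(\{i\})\big)\ge0.$$

**Lemma 1.** *For $J\subseteq[K]$, $k\notin J$ and $1\le j\le K-1$,*

$$f(\emptyset)\ge|J|x+f(J),\tag{7}$$

$$f(J)\ge L+H(A^{[k]}\mid V,Z',W_{J\cup\{k\}}),\tag{8}$$

$$f(\emptyset)\ge jx+(1+\sigma_{K-1-j})L.\tag{9}$$

**Proof:** The messages are independent given $(V,Z')$, so

$$I(W_J;A_n^{[k]}\mid V,Z')\ge\sum_{i\in J}I(W_i;A_n^{[k]}\mid V,Z').$$

Summing over $n$ gives (7). Next, $f(J)\ge H(A^{[k]}\mid V,Z',W_J)$, and by (1) this entropy equals the right side of (8).

The last term of (8) is at least $\frac1Nf(J\cup\{k\})$. Iterating as in [3] gives $f(J)\ge(1+\sigma_{K-1-j})L$ when $|J|=j$. With (7), this proves (9). ∎

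From now on, let $k$ attain the minimum that defines $x$, and drop the superscript $[k]$. Put

$$\Delta=\sum_nH(A_n\mid V),\qquad g_e=I(A;Z_e\mid Z_1,\dots,Z_{e-1},V,W).$$

Then $f(\emptyset)\le\Delta\le D$. Since the answers are determined by $V$, $W$ and the sources, $\sum_eg_e=H(A\mid V,W)$.

**Lemma 2 (Charging each source for its reach).**

$$L+\sum_eg_e\ \le\ \Delta\ \le\ x+\sum_e|T_e|\,g_e.\tag{10}$$

**Proof:** By (1) and (3), $I(W_{\bar k};A\mid V,W_k)=0$. Hence

$$\Delta\ge H(A\mid V)=L+H(A\mid V,W_k)=L+H(A\mid V,W),$$

which is the left inequality. For the same reason,

$$H(A_n\mid V)=I(W_k;A_n\mid V)+H(A_n\mid V,W).$$

As $W_k$ is independent of $(V,Z')$, the first term is at most $I(W_k;A_n\mid V,Z')$. These upper bounds sum over $n$ to $x$.

For the second term we use the standard Shearer-type argument for functions of independent variables; compare [9]. The sources remain independent given $(V,W)$, because $V$ consists of $\mathcal F$ and a separate function of each source. Let $E_n=\{e:n\in T_e\}$. Given $(V,W)$, the answer $A_n$ is a function of $Z_{E_n}$, so

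$$H(A_n\mid V,W)\le I(A;Z_{E_n}\mid V,W)=\sum_{e\in E_n}I(A;Z_e\mid Z_{E_n\cap[e-1]},V,W)\le\sum_{e\in E_n}g_e.$$

The last step holds because conditioning on further sources, which are independent of $Z_e$, cannot decrease the mutual information. Summing over $n$ proves the right inequality. ∎

**Lemma 3.** *For $1\le j\le K-1$,*

$$(j+\sigma_{K-1-j})L\le\sum_e\big(j(|T_e|-1)+1\big)g_e.\tag{11}$$

**Proof:** Write $g=\sum_eg_e$ and $u=\sum_e|T_e|g_e$. By (9) and (10),

$$(1+\sigma_{K-1-j})L\le u-(j-1)x.$$

Also, (10) gives $x\ge L+g-u$. Substituting yields $(j+\sigma_{K-1-j})L\le ju-(j-1)g$, which is (11). ∎

**Proof of Theorem 2(a) and (b):** In case (a), the right side of (11) is at most $(j(t-1)+1)(D-L)$, by (10).

In case (b), the source of bin $T$ satisfies $g_e\le H(Z_e\mid V)=h_T$. The right side of (11) is then at most $(j(t-1)+1)h$.

Finally, with $i=K-1-j$,

$$\frac{j(t-1)+1}{j+\sigma_i}=t-1+\frac{1-(t-1)\sigma_i}{K-1-i+\sigma_i}.$$

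Minimizing over $i$ gives both claims. ∎

**Proof of Theorem 3:** Let $g'$ be the sum of $g_e$ over the sources in $Z'$, and let $g''$ be the sum over the others. By the ordering of the sources, $g''=H(A\mid V,Z',W)$. Applying (7) and (8) with $J=[K]\setminus\{k\}$ gives

$$\Delta\ge(K-1)x+L+g''.$$

Thus $x\le\Delta-L-g''$. The left inequality in (10) gives $g'\le\Delta-L-g''$ as well. The right inequality now yields

$$\Delta\le x+(s-1)g'+sg''\le s(\Delta-L).$$

Hence $D\ge\Delta\ge\frac s{s-1}L$. ∎

## VI. Achievability Proof

Each database groups its undesired sums into blocks and masks each block in a generic basis. Another database that holds some of the keys of a block can reuse the corresponding subspace as side information. We choose the parameters so that these subspaces produce a query of the same form for every desired message.

### A. Parameters

Choose an integer $w$ and numbers $b>0$ and $y$ in one of two ranges:

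- $w=m$ and $0\le y\le b$;
- $2\le w\le m$ and $b\le y\le\frac{w}{w-1}b$.

Let $c=\max\{y-b,0\}$, so that $wc\le y$. Define $\beta=\binom{m-1}{w-1}b$, put $z_v=0$ for $v<w$, and set

$$z_w=(N-1)(K-w)c,\qquad z_{w+1}=(N-1)(y-wc+z_w),\qquad z_{v+1}=(N-1)z_v\quad(w<v<K).\tag{12}$$

Note that $z_1=0$ in every case. A *sum of type* $I\subseteq[K]$ is a sum of one linear form of each message in $I$. Every answer will consist, in a fixed order, of $\beta$ singletons of each message and $z_{|I|}$ sums of each type $I$ with $|I|\ge2$.

Put $p=\binom mw^{-1}\sum_{v=w}^m\binom mvz_v$. Over all databases, the numbers of answer symbols that avoid a given message and that contain it are, respectively,

$$h=N\binom mw(p+wb),\qquad L=N\beta+N(N-1)\binom mw(p+y).\tag{13}$$

The second count uses (12) and $(K-w)\binom m{w-1}=w\binom mw$. We take these as the number of missing keys and the message length. Then $D=L+h$ and $L/h=t-1+\gamma$, where

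$$t=1+(N-1)\frac{p+y}{p+wb},\qquad \gamma=\frac{N\beta}h=\frac{wb}{m(p+wb)}.\tag{14}$$

We check that $(t,\gamma)$ traces the graph of $\gamma^-$. In the first range, $p=0$, so $\gamma=\frac1m$ and $t$ covers $[1,t_m]$.

In the second range, $y=b$ gives $p=B_wb$ and the point $(t_w,\gamma_w)$. At $y=\frac w{w-1}b$, put $b'=\frac{K-w}{w-1}b$. Then $\beta=\binom{m-1}{w-2}b'$ and $z_v=(N-1)^{v-w+1}b'$ for $v\ge w$. These are the counts for the parameters $(w-1,b',b')$, so the point is $(t_{w-1},\gamma_{w-1})$. In between, $t$ and $\gamma$ are ratios of linear functions of $(b,y)$ with a common positive denominator. They therefore trace the segment joining the two points.

Given the pool of Theorem 2(c), choose $w$ and a rational ratio $y/b$ so that $t$ in (14) is its mean reach. Scale the pool and $(b,y)$ so that (13) holds and all the equal divisions below are integral.

### B. A lemma on generic subspaces

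Let $|J|=w$ and $\Phi=(\mathbb F^b)^J\oplus\mathbb F^p$. Call a subspace of $\Phi$ of dimension $p+y$ *good* if it has a basis of the following form.

- There are $p$ vectors whose $\mathbb F^p$-components are the unit vectors.
- There are $y$ vectors with zero $\mathbb F^p$-component. For each $i\in J$, exactly $c$ of them are labelled $J\setminus\{i\}$, and these have zero $i$-component. The other $y-wc$ are labelled $J$.
- For each $i\in J$, the $i$-components of the vectors whose label contains $i$ are linearly independent.

**Lemma 4.** *Over an algebraically closed field, the $(p+y)\times(wb+p)$ matrices with good row space contain a nonempty Zariski-open set.*

**Proof:** Suppose that the $p\times p$ minor in the first $p$ rows and the $\mathbb F^p$-columns is nonzero. Row reduction then gives the first $p$ vectors, and $y$ further rows $\big((C_i)_{i\in J},0\big)$, where each $C_i$ is $y\times b$.

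Require that every $C_i$ have rank $\min\{y,b\}$, and that their left kernels, each of dimension $c$, form a direct sum in $\mathbb F^y$. These conditions are open. They can be met, since $wc\le y$ allows us to take the kernels on disjoint sets of coordinates.

Choose a basis of the left kernel of each $C_i$ and label it $J\setminus\{i\}$. Extend the union to a basis of $\mathbb F^y$, labelling the added vectors $J$. The vectors whose label contains $i$ span a complement of the left kernel of $C_i$, so their images under $C_i$ are independent. The corresponding combinations of the $y$ rows complete the required basis. ∎

### C. The scheme

For each $k$, Steps 1–4 fix a public linear scheme with $h_T$ key inputs from bin $T$. Step 5 hides which of these $K$ schemes is in use.

**1) Precoding.** As in [10], the user applies independent uniform matrices from $GL_L$ to the messages. A *fresh* symbol is a precoded coordinate that has not yet been used. Fill every position whose type avoids $k$ with a sum of fresh symbols. By (13), there are enough of them.

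**2) Blocks.** Database $n$ has one block $(n,J)$ for each $w$-subset $J$ of $[K]\setminus\{k\}$. The block receives $b$ singletons of each message in $J$. For $|I|\ge2$ and $k\notin I$, the sums of type $I$ are divided equally among the blocks with $J\subseteq I$. Each block is then a column vector $\phi$ of $wb$ singletons and $p$ longer sums.

Divide the $h_T$ key inputs of bin $T$ equally among the blocks $(n,J)$ with $n\in T$. By symmetry of the pool, each block receives a vector $S$ of $p+wb$ keys. The number of these held by any other given database $n'$ is

$$\binom mw^{-1}\sum_{T\supseteq\{n,n'\}}\frac{h_T}{|T|}=\binom mw^{-1}\frac{(t-1)h}{N(N-1)}=p+y.$$

**3) Masking.** For each block, choose an invertible matrix $G$ with rows indexed by its keys. We require that, for every $n'\ne n$, the rows whose keys are held by $n'$ span a good subspace. By Lemma 4, these are finitely many nonempty open conditions, so they can all be met over a finite extension of $\mathbb F_q$. We run the whole scheme over this extension by grouping symbols, which only rescales the lengths. For this block, database $n$ returns

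$$\phi+G^{-1}S.\tag{15}$$

**4) Desired symbols.** Each singleton position of type $\{k\}$ carries a fresh, unmasked symbol of $W_k$.

Now take a block $(n,J)$, a database $n'\ne n$, and a vector $\lambda G$ in the good basis for $n'$. The row vector $\lambda$ is supported on keys held by $n'$. With a fresh symbol $a$ of $W_k$, database $n'$ returns

$$a+\lambda G\phi+\lambda S.\tag{16}$$

If the basis vector has label $I$, this symbol has type $I\cup\{k\}$. Each of the first $p$ basis vectors gives one longer sum, of some type $I\supseteq J$, plus singletons from $J$. The resulting symbol also has type $I\cup\{k\}$.

For a fixed nonempty $I\not\ni k$, the blocks of one other database supply $(K-w)c$ symbols of type $I\cup\{k\}$ if $|I|=w-1$. They supply $y-wc+z_w$ if $|I|=w$, and $z_{|I|}$ if $|I|>w$. By (12), the symbols (16) therefore fill exactly the remaining positions.

**5) Hiding the masks.** We use the relabelling device of oblivious transfer over erasure channels [11]. Let $M_n^{[\theta]}$ be the linear map from key inputs to the masks of database $n$ in the scheme for index $\theta$. It does not depend on the precoding.

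Bin $T$ has $Kh_T$ symbols. The user announces an ordering of the bin into $K$ segments of length $h_T$, chosen uniformly among the orderings whose $k$th segment is its missing set. Let $S^{(\theta)}$ collect the $\theta$th segments of all bins. Database $n$ masks its answer with

$$\sum_{\theta=1}^KM_n^{[\theta]}S^{(\theta)}.$$

The query to database $n$ consists of the orderings of its bins and the linear forms for each position. The user subtracts the terms with $\theta\ne k$, which it knows. This leaves the answers of Steps 1–4, keyed by $S^{(k)}$.

**Reliability.** Subtracting $\lambda G$ times (15) from (16) gives $a$. Together with the singletons, this yields all $L$ precoded symbols of $W_k$.

**Database privacy.** Given $V$, the answers are a function of $W_k$ and the vectors (15). The keys $S^{(k)}$ are uniform and independent of $(V,W)$. Hence the vectors (15) are jointly uniform and independent of $(V,W)$, which proves (3).

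The entries of the vectors $\phi$ use disjoint sets of fresh undesired symbols. They are therefore jointly uniform and independent of $(V,W_k,S^{(k)})$. It follows that the user also learns nothing about $S^{(k)}$.

**User privacy.** The missing sets are uniform, so the announced orderings are uniform for every $k$. They are independent of the key values and of the precoding.

We claim that, at each database, the linear forms of each message $i$ are independent. For $i=k$ they are distinct fresh symbols. For $i\ne k$, different blocks use disjoint symbols, and the database's own blocks contribute distinct fresh symbols. Consider a block of another database. Each form of message $i$ coming from one of the first $p$ basis vectors contains a symbol that occurs in no other form. The remaining forms are independent by the definition of a good subspace. This proves the claim.

Uniform precoding turns an independent list of forms into a uniformly random independent list, separately for each message. The positions and their types do not depend on $k$, so (2) holds. This proves Theorem 2(c). ∎

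### D. Comparing the bounds

For integer $t$, apply Theorem 2(c) to the pool with equal bins on all $t$-subsets. With Theorem 2(a), this shows that $C=1-\frac1{t+\gamma}$ for some $\gamma\in[\gamma^-(t),\gamma^+(t)]$. Parts (b) and (c) give $\gamma^-\le\gamma^+$ at every rational $t\in[1,N]$, and hence everywhere on $[1,N]$ by continuity.

**Proof of Theorem 1:** On $[1,t_m]$, we have $\gamma^-=\frac1m$, which is the term $i=0$ of (6). This settles $K=2$, where $t_m=N$ and (5) equals $1$.

For $K\ge3$, the term $i=1$ of (6) is the linear function $\frac{N-t+1}{N(K-2)+1}$. Since $B_{m-1}=\frac{N-1}m$, we have

$$t_{m-1}=t^*,\qquad \gamma_{m-1}=\frac{K-2}{N-1+(K-1)(K-2)}.$$

Substitution shows that this linear function passes through $(t_m,\frac1m)$ and $(t_{m-1},\gamma_{m-1})$. Thus $\gamma^-$ and $\gamma^+$ both equal (5) on $[1,t^*]$, and Theorem 2 gives (4).

The conditions in Remark 1 follow from $t_m\le t^*$ and

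$$N-t^*=\frac{(N-1)(K-1)(K-3)}{N-1+(K-1)(K-2)}.\qquad ∎$$

**Proof of Corollary 1:** The term $i=0$ of (6) gives $\gamma\le\frac1m$. The condition $N\ge(t-1)(K-1)+1$ is equivalent to $t\le t_m$, where $\gamma^-=\frac1m$. If $t>t_m$, then $K\ge3$ and the term $i=1$ is less than $\frac1m$. This proves part 1.

Let $\eta=\frac{N-t}{N-1}$. At $t=t_w$ we have $\eta=\frac{w-1}{w+B_w}$, and

$$\gamma_w=\frac\eta m+\frac{1-\eta}{m(1+B_w)}.$$

Since $B_w\le B_1$, checking the vertices of $\gamma^-$ gives

$$\gamma^-(t)\ge\frac\eta m+(1-\eta)\gamma_1\qquad(1\le t\le N).\tag{17}$$

In the other direction, $1-(t-1)\sigma_i\le\eta+N^{-i}$. For $K\ge4$, take $i=\lceil\log_2K\rceil$ in (6). Then

$$\frac{\eta}{K-1}\le\gamma\le\frac{\eta+1/K}{K-1-\lceil\log_2K\rceil},$$

which proves part 2.

For part 3, let $P(t)=1+t+\dots+t^{m-1}$. The cost $1+\frac1t+\dots+\frac1{t^m}$ corresponds to $\gamma=1/P(t)$. Also $1/P(1)=\frac1m$ and $1/P(N)=\gamma_1$, so the right side of (17) is the chord of $1/P$ over $[1,N]$.

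For $m\ge2$ and $t\ge1$, we have $tP''\le(m-2)P'$ termwise, and $2tP'\ge(m-1)P$ by Chebyshev's sum inequality. Hence $PP''<2(P')^2$, so $1/P$ is strictly convex. It follows that $\gamma^-(t)>1/P(t)$ for $1<t<N$. ∎
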